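# Sparse Random Projections with Low-Rank Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Zhang made sparse binary projections preserve distances by subtracting a rank-one matrix. The corrected matrix is dense, so the known lower bounds on sparsity do not apply to it. We ask whether a low-rank correction can make a projection cheaper than every sparse one. Consider an $m\times d$ matrix $S+L$, where $S$ has $s$ nonzero entries per column on average, $L$ has rank $r$, and the entries are arbitrary. When $d\ge n$, we prove that preserving the distances among $n+1$ points can require $s+r=\Omega(\epsilon^{-1}\log n/\log(m/\log n))$, which is the Nelson–Nguyen bound for uncorrected matrices. This follows from a trade-off between rank and sparsity for restricted isometries. When the number of points is nearly exponential in $d$, the answer is reversed, and a correction lowers the cost by a polynomial factor.

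## 1 Introduction

A random linear map into $m=O(\epsilon^{-2}\log n)$ dimensions preserves the squared distances among $n$ points up to a factor $1\pm\epsilon$ [1]. Sparse maps of this kind are cheap to store and apply, and their sparsity is understood up to a logarithmic factor [2–4]. The binary projections of Li and Zhang [5] lie just outside this theory. Each is a sparse matrix minus a matrix of rank one. The correction costs one extra operation per input coordinate, and it turns a biased map into a distance-preserving one.

In this paper, we study what else a correction can do. We allow it to have any rank and any entries, and we charge $s+r$ for average column sparsity $s$ and rank $r$. There are three findings.

- In high ambient dimension, $s+r$ obeys the same lower bound as the sparsity of an uncorrected matrix (Theorems 6 and 7). This is our main result.
- If the sparse part is scaled as in [5], the bound on $s$ survives until the rank is within a logarithmic factor of the optimal target dimension (Theorem 8).
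- In low ambient dimension, $s+r\le4d^{0.971}$ is possible for data on which every uncorrected matrix with $m=o(d)$ needs $s=d^{1-o(1)}$ (Theorem 9).

Section 2 reviews earlier work. The lower bounds are developed in Section 3 and measured against constructions in Section 4. Section 5 states what remains open, and three proofs are given in the appendix.

## 2 Related Work

### 2.1 Sparse random projection

Kane and Nelson [2] attain the optimal dimension with $O(\epsilon^{-1}\log n)$ nonzero entries per column. Nelson and Nguyen [3] show that preserving the distances among $0,e_1,\dots,e_n$ requires column sparsity
$$\Omega\left(\frac{\log n}{\epsilon\log(m/\log n)}\right)$$
when $m=O(n/\log(1/\epsilon))$. They also prove sparsity bounds for restricted isometries. Høgsgaard et al. [4] extend the lower bound to $d\ll n$. These proofs find many columns with large entries in the same positions, so they need the projection matrix itself to have large entries.

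### 2.2 Corrected projection and matrix rigidity

Let $E$ be the all-ones matrix. The two models of [5] are multiples of $W_B-pE$ and $W_F-cqE$. Here $W_B$ has independent Bernoulli$(p)$ entries, each row of $W_F$ has $c\le d/2$ ones, and $q$ is chosen to remove the bias. A different way of introducing negative entries, by giving each column a sign, is studied in [6].

Showing that a matrix is not a sum of a sparse matrix and a low-rank matrix is Valiant's rigidity problem [7]. The difficulty is that both summands may be huge and cancel. With bounded entries, spectral arguments give strong bounds [8, 9]. With arbitrary entries, the standard method is to find a submatrix that the sparse part leaves untouched [10]. It shows that $\Omega(d^2/r)$ changes are needed to reduce a $d\times d$ Hadamard matrix to rank $r\le d/2$ [9]. Cancellation is a real phenomenon: Alman and Williams [11] proved that Walsh–Hadamard matrices are not rigid.

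We know of no earlier sparsity bound for corrected projections. Our proof also begins with untouched entries, but uses them to bound the size of the correction on a large set of columns.

## 3 Sparsity Bounds for Corrected Projection Models

### 3.1 Corrected projection matrix

Let $A=S+L\in\mathbb R^{m\times d}$, where $S$ has $sd$ nonzero entries and $L$ has rank $r$. Storing $S$ and a factorization of $L$ takes $d(s+r)+mr$ numbers, and projecting a vector takes as many multiplications. Thus $s+r$ is the cost per input coordinate, within a factor of two when $m\le d$.

Let $2\le k\le d$ and $0<\epsilon\le\frac12$. We call $A$ *$(k,\epsilon)$-isometric* if
$$(1-\epsilon)\|x\|^2\le\|Ax\|^2\le(1+\epsilon)\|x\|^2$$
for all $x$ with at most $k$ nonzero entries. This is the restricted isometry property. It implies $k\le m$ and $\frac12\le\|a_i\|^2\le2$ for every column $a_i$.

Distance preservation implies this property on two standard data sets.

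- If $A$ preserves the squared distances among $0,e_1,\dots,e_d$ within $1\pm\epsilon$, then $|\|a_i\|^2-1|\le\epsilon$ and $|\langle a_i,a_j\rangle|\le2\epsilon$ for $i\ne j$. So $A$ is $(2,3\epsilon)$-isometric.
- Let $X_k$ consist of the origin and a $\frac14$-net of the unit sphere of each $k$-dimensional coordinate subspace, with $|X_k|\le1+(9ed/k)^k$. Preserving $X_k$ within $1\pm\epsilon$ makes $A$ $(k,2\epsilon)$-isometric.

Logarithms are natural, $x_Q$ is the restriction of $x$ to the coordinates in $Q$, and $P_Z$ is the orthogonal projection onto $Z$. We put
$$K=\frac k\epsilon,\qquad \rho=\frac{\log d}{\epsilon\log K}.$$

### 3.2 Concentration of the columns

The columns of an isometric matrix cannot concentrate in a small subspace or on few coordinates. The first lemma is a variant of the bounds of Welch [12] and Alon [13]. The second adapts the counting argument of [3]. Both are proved in the appendix.

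**Lemma 1.** *Let $A$ be $(k,\epsilon)$-isometric, $0<\eta\le1$, $K\ge22/\eta^2$ and $N\ge8m/\eta^2$. If $N$ columns satisfy $\|P_Za_i\|^2\ge\eta$ for one subspace $Z$, then*
$$\dim Z\ge\frac{\eta^2k}{\epsilon^2}\max\left\{\frac14,\frac{\log N}{88\log K}\right\}.$$

**Lemma 2.** *Let $A$ be $(k,\epsilon)$-isometric, $0<\eta\le1$, $K\ge220/\eta$ and $N\ge40m/\eta$. Let $1\le\sigma\le m$ be an integer. If $N$ columns satisfy $\|(a_i)_{Q_i}\|^2\ge\eta$ for sets $Q_i$ of at most $\sigma$ coordinates, then*
$$\sigma\log\frac{em}{\sigma}\ge\frac{\eta K}{660}\log\frac NK.$$

### 3.3 Removal of cancellations

Next we show that, however large $S$ and $L$ are, many columns concentrate in one of these two ways. We use the dual-set spectral–Frobenius lemma of Boutsidis, Drineas and Magdon-Ismail [14], which builds on [15], in the following form.

**Lemma 3** ([14]). *Let $V\subset\mathbb R^J$ be a subspace of dimension at most $r$, and let $b_j\ge0$ for $j\in J$. There are weights $\omega_j\ge0$, at most $4r$ of them nonzero, such that*
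$$\sum_j\omega_jv(j)^2\ge\tfrac14\|v\|^2\quad\text{for all }v\in V,\qquad\sum_j\omega_jb_j\le\sum_jb_j.$$

We also need to group vectors that are bounded only outside a few coordinates. Such vectors form an unbounded set, so a volume argument is unavailable. The appendix derives the next lemma from Haussler's packing bound [16].

**Lemma 4.** *Let $f\ge0$ and $1\le\sigma\le m$ be integers. Take finitely many vectors in a subspace of $\mathbb R^m$ of dimension at most $f$, each having norm at most $8$ outside some $\sigma$ coordinates. They can be split into at most $(em/\sigma)^{8f}$ classes with the following property. Each class has a vector $z\in\mathbb R^m$ with $\|z\|\le8$ such that, for every member $w$, the difference $w-z$ has norm at most $\frac14$ outside a set of at most $3\sigma$ coordinates.*

Together these give the main step.

**Lemma 5.** *Let $a_1,\dots,a_D\in\mathbb R^m$ satisfy $\frac12\le\|a_i\|^2\le2$, and let $1\le\sigma\le m$ be an integer. Suppose that $a_i$ agrees with a vector $v_i\in V$ outside a set $S_i$, where $|S_i|\le\sigma$ and $\dim V\le r$. Fix $h>0$ and put $f=\lfloor16r\sigma/h\rfloor$. Then there is a subspace $Z$ with $\dim Z\le h+r+1$ such that at least*
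$$\frac D2\left(\frac{em}{\sigma}\right)^{-9f}$$
*indices $i$ satisfy*
$$\max\{\|P_Za_i\|,\ \|(a_i)_{Q_i}\|\}\ge\frac1{200}$$
*for some set $Q_i$ of at most $4\sigma$ coordinates.*

**Proof.** If $h\ge m$, take $Z=\mathbb R^m$. Assume that $h<m$.

*Step 1: choosing rows.* Let $R$ be the set of coordinates that lie in more than $\sigma D/h$ of the sets $S_i$. Then $|R|\le h$. Write $a_i'$, $v_i'$ and $V'$ for the results of setting the coordinates in $R$ to zero.

Apply Lemma 3 to $V'$ on the complement of $R$, with $b_j=D^{-1}\sum_ia_i(j)^2$. Let $T$ be the support of the weights. Averaged over $i$, the sum $\sum_j\omega_ja_i(j)^2$ is at most $2$, and $|S_i\cap T|$ is at most $4r\sigma/h$. By Markov's inequality, at least $D/2$ indices satisfy
$$\sum_j\omega_ja_i(j)^2\le8,\qquad|S_i\cap T|\le f.\tag{1}$$

The set $T$ has at most $(em/\sigma)^f$ subsets of size at most $f$. This is clear for $f=0$. For $f\ge1$ we have $f\ge8r\sigma/h$, so $|T|/f\le m/\sigma$ and the usual binomial estimate applies. Among the indices satisfying (1), we keep those for which $S_i\cap T$ takes its most frequent value $F$.

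*Step 2: splitting the correction.* Define
$$[x,y]=\sum_{j\in T\setminus F}\omega_jx(j)y(j),\qquad V_0=\{v\in V':v_F=0\}.$$
By Lemma 3, $[v,v]\ge\frac14\|v\|^2$ on $V_0$. Hence $V'=V_0\oplus V_1$, where $V_1$ consists of the vectors of $V'$ orthogonal to $V_0$ for this form. Moreover, $\dim V_1\le|F|\le f$.

Write $v_i'=u_i+w_i$ with $u_i\in V_0$ and $w_i\in V_1$. For each retained index, $v_i'$ agrees with $a_i$ on $T\setminus F$. Therefore (1) gives
$$\|u_i\|^2\le4[u_i,u_i]\le4[v_i',v_i']=4[a_i,a_i]\le32.$$
The unbounded part of the correction now has dimension at most $f$.

*Step 3: fixing the remaining part.* Outside $S_i$ we have $w_i=a_i'-u_i$, whose norm is at most $\sqrt2+\sqrt{32}<8$. Apply Lemma 4 to the $w_i$, and keep the largest class, with its vector $z$. The required number of indices remains. Put
$$Z=\mathbb R^R+V'+\mathbb Rz,\qquad g_i=(a_i-a_i')+u_i+z\in Z.$$
Then $\dim Z\le h+r+1$ and $\|g_i\|\le16$.

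Let $Q_i$ be the union of $S_i$ and the exceptional set from Lemma 4. Outside $Q_i$, the vector $a_i-g_i$ equals $w_i-z$ and has norm at most $\frac14$. Consequently,
$$\|a_i\|^2=\langle a_i,g_i\rangle+\langle a_i,a_i-g_i\rangle
\le16\|P_Za_i\|+18\|(a_i)_{Q_i}\|+\tfrac14\|a_i\|.$$
Since $\|a_i\|^2-\frac14\|a_i\|\ge\frac14$, the claim follows. $\Box$

### 3.4 Lower bounds

The three estimates combine into a trade-off between rank and sparsity. The minimum below is read as $1$ when $r=0$.

**Theorem 6.** *There are absolute constants $C,\gamma>0$ with the following property. If $A=S+L$ is $(k,\epsilon)$-isometric, $K\ge C$, $d\ge Cm$ and $r\le\gamma K\rho$, then*
$$s\log\frac{em}{s}\ \ge\ \gamma\,\frac{k\log(d/k)}{\epsilon}\,\min\left\{1,\frac\rho r\right\}.\tag{2}$$

**Proof.** Set $\eta=200^{-2}$, $\gamma_1=\eta^2/176$ and $\gamma=10^{-4}\gamma_1$, and take $C$ sufficiently large. Write
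$$\Lambda=\log(d/k)\ge\log C,\qquad N_0=\sqrt{dm}/8.$$

Lemma 1, applied to all columns with $Z=\mathbb R^m$ and parameter $\frac12$, gives $m\ge k/(16\epsilon^2)$. It follows that
$$K\le\sqrt{dk},\qquad N_0\ge\sqrt d,\qquad\log\frac{N_0}K\ge\frac\Lambda2-\log32\ge\frac\Lambda4.\tag{3}$$
In particular, $\rho\ge2$. Lemmas 1 and 2 apply to any set of at least $N_0$ columns, and give two facts.

(a) If these columns satisfy $\|P_Za_i\|^2\ge\eta$, then $\dim Z\ge\gamma_1K\rho$.

(b) If each has squared norm at least $\eta$ on some $\sigma'\le m$ coordinates, then $\sigma'\log(em/\sigma')\ge\eta K\Lambda/2640$.

Suppose that (2) fails. Put $\sigma=\min\{m,\lfloor2s\rfloor\}$. At least $d/2$ columns of $S$ have at most $\sigma$ nonzero entries. If $\sigma=0$, the corresponding columns of $A$ lie in the range of $L$, contrary to (a). Otherwise $s\le\sigma\le2s$, and so
$$\sigma\log\frac{em}\sigma<2\gamma K\Lambda\min\left\{1,\frac\rho r\right\}.\tag{4}$$

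Apply Lemma 5 to these columns, with $V$ the range of $L$ and $h=\gamma_1K\rho/3$. Since $h\ge1$ and $r<h$, we have $\dim Z<\gamma_1K\rho$. By (4),
$$f\log\frac{em}\sigma\le\frac{96\gamma}{\gamma_1}\Lambda\le\frac\Lambda{100}.\tag{5}$$

We claim that $(em/\sigma)^{9f}\le\sqrt{d/m}$. Only $f\ge1$ needs checking, and then (5) gives $\log(m/\sigma)\le\Lambda/100$. Also $\sigma\le K\Lambda\le\Lambda\sqrt{dk}$ by (3) and (4). Hence
$$\log\frac dm=\log\frac d\sigma-\log\frac m\sigma\ge\frac\Lambda2-\log\Lambda-\frac\Lambda{100}\ge0.3\Lambda,$$
and the claim follows from (5).

Lemma 5 therefore supplies at least $2N_0$ columns. By (a), fewer than $N_0$ of them satisfy $\|P_Za_i\|^2\ge\eta$. So (b) applies with $\sigma'=\min\{4\sigma,m\}$. But (4) gives $\sigma'\log(em/\sigma')<8\gamma K\Lambda$, a contradiction. $\Box$

For the set $X_k$, the factor $k\log(d/k)$ has the order of $\log|X_k|$. Thus the case $r=0$ recovers lower bounds of the form in [3, 4], and (2) keeps them intact for all $r\le\rho$. Taking $k=2$ answers our question in high ambient dimension.

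**Theorem 7.** *There are absolute constants $C',\gamma'>0$ with the following property. Let $\epsilon\le1/C'$ and $m\le n/C'$. If $S+L\in\mathbb R^{m\times n}$ preserves the squared distances among $0,e_1,\dots,e_n$ within $1\pm\epsilon$, then*
$$s+r\ \ge\ \gamma'\,\frac{\log n}{\epsilon\log(m/\log n)}.$$

**Proof.** The matrix is $(2,3\epsilon)$-isometric. Lemma 1 with $Z=\mathbb R^m$ gives $m\ge\epsilon^{-1}\log n$ when $C'$ is large. Thus $y:=\log(m/\log n)\ge\log(1/\epsilon)\ge1$, and $\rho\ge\log n/(3\epsilon y)$. If $r>\rho$, we are done.

Otherwise $r\le\rho\le\gamma K\rho$, and Theorem 6 gives
$$s\log(em/s)\ge x:=\frac{\gamma\log n}{3\epsilon}.$$
Here $\log n\le x\le m$. The left side increases with $s$ on $(0,m]$, so $s\le x/(4y)$ would imply
$$s\log\frac{em}s\le\frac{x}{4y}\bigl(\log4+1+\log y+y\bigr)<x.$$
Hence $s>x/(4y)$, as required. $\Box$

Theorem 7 holds even if the matrix is chosen after seeing the data.

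### 3.5 Corrections of bounded size

The scaled binary part of the fixed-sparsity model in [5] has Frobenius norm
$$\|S\|_F^2=\frac{d(d-1)}{d-c}\le2d.$$
Under such a bound, the factor $\min\{1,\rho/r\}$ disappears.

**Theorem 8.** *Let $A=S+L$ be $(k,\epsilon)$-isometric, with $\|S\|_F^2\le B^2d$ and $B\ge1$. For suitable absolute constants $C,\gamma>0$, if $K\ge CB^4$, $d\ge CB^4m$ and $r\le\gamma B^{-4}K\rho$, then*
$$s\log\frac{em}s\ge\frac{\gamma}{B^2}\,\frac{k\log(d/k)}\epsilon.$$

**Proof.** At least $d/2$ columns of $S$ have norm at most $2B$ and support $S_i$ of size at most $\sigma=\min\{m,\lfloor4s\rfloor\}$. Let $V$ be the range of $L$. For these columns,
$$\tfrac12\le\|a_i\|^2\le2B\|(a_i)_{S_i}\|+(2B+2)\|P_Va_i\|.$$
One of the last two norms is at least $1/(12B)$, and the same alternative holds for at least $d/4$ columns.

Put $\eta=1/(144B^2)$. Lemma 1 and the bound on $r$ exclude the alternative involving $V$. Thus $\sigma\ge1$, which gives $s\le\sigma\le4s$. Lemma 2 and (3) finish the proof. $\Box$

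## 4 Evaluation

We evaluate the bounds by comparing them with constructions. The comparisons are analytic, and no experiments are involved.

### 4.1 Comparison in high ambient dimension

When $m=O(\epsilon^{-2}\log n)$, Theorem 7 shows that no correction improves the worst-case cost of [2] by more than $O(\log(1/\epsilon))$.

For its own data set and a slightly larger $m$, Theorem 7 is tight up to a constant, by the usual random-code construction. Split the rows into $s$ blocks of size $\lceil\epsilon^{-2}\rceil$. In each column, put $s^{-1/2}$ at a random position of each block. Two columns agree in at least $\epsilon s$ blocks with probability at most $(e\epsilon)^{\epsilon s}$. So $s=O(\epsilon^{-1}\log n/\log(1/\epsilon))$ suffices, with $\log(m/\log n)=\Theta(\log(1/\epsilon))$.

For the fixed-sparsity model of density $p=c/d$, we have $s=mp$. On the same data, and with $m=O(\epsilon^{-2}\log n)$, Theorem 8 forces $p\log(e/p)=\Omega(\epsilon)$. This remains true when $cqE$ is replaced by any matrix of rank at most a small multiple of $\epsilon^{-2}\log n/\log(1/\epsilon)$. The range is optimal up to the logarithm, because a dense projection of rank $O(\epsilon^{-2}\log n)$ needs no sparse part.

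### 4.2 Comparison in low ambient dimension

For uncorrected matrices, the lower bound persists when $d\ll n$ [4]. For corrected matrices it fails. This follows by combining two known results, the decomposition of Alman and Williams [11] and the embedding theorem of Krahmer and Ward [17]. Let $\phi$ denote binary entropy in bits.

**Theorem 9.** *Let $d$ be a power of two and $0<\delta\le\frac18$. Suppose that $m=\lceil C_0\epsilon^{-2}\log n\,\log^4d\rceil\le d$, where $C_0$ is a suitable absolute constant. For any $n$ points in $\mathbb R^d$, some $S+L\in\mathbb R^{m\times d}$ preserves their squared distances within $1\pm\epsilon$ and has*
$$s\le d^{\phi(4\delta)},\qquad r\le3d^{\phi(1/2-\delta)}.$$
*In particular, $\delta=\frac1{10}$ gives $s+r\le4d^{0.971}$.*

**Proof.** We recall the argument of [11] to obtain explicit exponents. Write $d=2^b$, and index the Walsh–Hadamard matrix by subsets of $\{1,\dots,b\}$:
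$$H_{xy}=(-1)^{|x\cap y|}=\sum_{z\subset x\cap y}(-2)^{|z|}.$$
The terms with $|z|\le(\frac12-\delta)b$ form a matrix of rank at most $d^{\phi(1/2-\delta)}$. From the remainder, split off the rows and columns indexed by sets of size greater than $(\frac12+\delta)b$. This adds at most $2d^{\phi(1/2-\delta)}$ to the rank. Every remaining nonzero entry satisfies
$$|x\triangle y|=|x|+|y|-2|x\cap y|<4\delta b,$$
so each row contains at most $d^{\phi(4\delta)}$ of them.

By [17], sampling $m$ rows of $H/\sqrt m$ and giving the columns random signs preserves the given distances with positive probability. Neither operation increases the rank of the first part or the row sparsity of the second. Finally, $m\le d$ and $\phi(0.4)<0.971$. $\Box$

Now take $\epsilon=\frac14$ and the set $X_k$ with $k=\lfloor d/\log^6d\rfloor$. Theorem 9 gives $m=o(d)$ and $s+r\le4d^{0.971}$. By Theorem 6 with $r=0$, every uncorrected matrix with at most $d/C$ rows needs $s\ge d^{1-o(1)}$ on this set. The correction saves a polynomial factor. Theorem 8 shows that such a saving requires $\|S\|_F^2/d$ to be polynomially large.

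Theorem 9 also shows that the minimum in (2) cannot be removed, even for $k=2$. Use the points $0,e_1,\dots,e_d$ with $\epsilon=d^{-1/2}\log^3d$ and $\delta=0.01$. Then $m=o(d)$, $r=o(K\rho)$ and $s\le d^{1/4}$, whereas $1/\epsilon=d^{1/2-o(1)}$.

## 5 Conclusion

The rank-one correction of Li and Zhang suggests a class of projections wider than the sparse ones. We proved that this class obeys the Nelson–Nguyen bound in high ambient dimension, with no restriction on the entries. In low ambient dimension it contains projections that are polynomially cheaper than any sparse matrix.

We have not determined the optimal cost between these regimes, or the best trade-off for $r\gg\rho$. The second question contains a known difficulty. Applied to subsampled Hadamard matrices, (2) already gives the rigidity bound $d^2/r$ of [9] up to logarithmic factors. A polynomial improvement of (2) for those parameters would improve that bound as well.

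## Appendix A. Proof of Lemma 1

Restrict attention to the $N$ columns and put $h=\dim Z$. The Gram matrix of any $k$ columns is within $\epsilon$ of the identity in operator norm. So, for fixed $i$, the $k-1$ largest values of $\langle a_i,a_j\rangle^2$ with $j\ne i$ sum to at most $\epsilon^2$. Every other such value is at most $\epsilon^2/(k-1)\le2\epsilon^2/k$. For each integer $t\ge1$, therefore,
$$\sum_{i,j}\langle a_i,a_j\rangle^{2t}\le N4^t+N^2(2\epsilon^2/k)^t.$$

The left side is the squared Frobenius norm of $M=\sum_ia_i^{\otimes t}(a_i^{\otimes t})^\top$. Let $P$ project onto the $t$-th symmetric power of $Z$, which has dimension $\binom{h+t-1}t$. Then
$$\operatorname{tr}(PM)=\sum_i\|P_Za_i\|^{2t}\ge N\eta^t.$$
The Cauchy–Schwarz inequality gives
$$\eta^{2t}\binom{h+t-1}t^{-1}\le\frac{4^t}N+\left(\frac{2\epsilon^2}k\right)^t.\tag{6}$$
With $t=1$ and $N\ge8h/\eta^2$, this yields $h\ge\eta^2k/(4\epsilon^2)$.

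Next take $t=\lfloor\log N/(2\log K)\rfloor$. If $t=0$, the bound just proved suffices. Otherwise $N\ge K^{2t}\ge(2k/\epsilon^2)^t$, so the second term in (6) dominates the first. Taking $t$-th roots gives
$$\frac{e(h+t)}t\ge\frac{\eta^2k}{4\epsilon^2}.$$
Since $\eta^2k/\epsilon^2\ge22$, we obtain $h\ge t\eta^2k/(22\epsilon^2)$. It remains to note that $t\ge\log N/(4\log K)$. $\Box$

## Appendix B. Proof of Lemma 2

Consider $M$ columns with $k\le M\le2K$, and let $O$ be the off-diagonal part of their Gram matrix. Every $k\times k$ principal submatrix of $O$ has norm at most $2\epsilon$. Averaging over these submatrices gives
$$\frac{k(k-1)}{M(M-1)}\,x^\top Ox\le2\epsilon\,\frac kM\|x\|^2,$$
so $x^\top Ox\le8\|x\|^2$. Thus any set of at most $2K$ columns has a Gram matrix of norm at most $10$.

For a unit vector $u$, let $J(u)=\{i:\langle u,a_i\rangle^2>10/K\}$. Taking $\lceil K\rceil$ members of $J(u)$ would violate the last bound. Hence
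$$|J(u)|<K,\qquad\sum_{i\in J(u)}\langle u,a_i\rangle^2\le10.\tag{7}$$

Call an entry of $A$ *small* if its square is at most $10/K$. Applying (7) to the coordinate vectors shows that the squares of the other entries sum to at most $10m$. Enlarge each $Q_i$ to size $\sigma$. Since $N\ge40m/\eta$, at least $N/2$ of the given columns have small entries in $Q_i$ whose squares sum to at least $\eta/2$. In particular, $\sigma\ge\eta K/20$. Therefore $t=\lceil200\sigma/(\eta K)\rceil$ satisfies
$$10\le t\le\frac{220\sigma}{\eta K}\le\sigma.\tag{8}$$

Fix one of these columns and choose a uniform $t$-subset $T\subset Q_i$. The sum of the squared small entries in $T$ has mean $\mu\ge100/K$. Its variance is at most $10\mu/K$, since the sampling indicators are negatively correlated. By Chebyshev's inequality, at least half of the subsets satisfy $\|(a_i)_T\|^2\ge50/K$.

For each $t$-set $T$, fix a $\frac12$-net of the unit sphere of $\mathbb R^T$ with at most $5^t$ points. Whenever $\|(a_i)_T\|^2\ge50/K$, some point $u$ of this net has $i\in J(u)$. Counting the pairs $(i,T)$ with (7), we get
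$$\frac N4\binom\sigma t\le K\,5^t\binom mt.$$
Hence $N/K\le4(5em/\sigma)^t\le(em/\sigma)^{3t}$. The result follows from (8). $\Box$

## Appendix C. Proof of Lemma 4

The case $f=0$ is trivial, so let $f\ge1$. Haussler's theorem [16] states that a subset of $\{0,1\}^M$ with VC dimension at most $f$ and pairwise Hamming distances at least $\sigma$ has at most $e(f+1)(2eM/\sigma)^f$ elements.

Put $\Delta=1/(4\sqrt m)$ and $\lambda=8/\sqrt\sigma$. Let $\Theta$ be the set of integer multiples of $\Delta$ in $[-\lambda-\Delta,\lambda+\Delta]$. Assign to each vector $w$ the pattern
$$\bigl(\mathbf 1\{w(j)\ge\theta\}\bigr)_{1\le j\le m,\ \theta\in\Theta},$$
which has length $M\le67m\sqrt{m/\sigma}$.

These patterns have VC dimension at most $f$. Indeed, any $f+1$ affine functions $g_l$ on the subspace satisfy a nontrivial relation $\sum_l\alpha_lg_l\equiv\kappa$. The pattern in which $g_l\ge0$ exactly when $\alpha_l>0$ forces $\kappa\ge0$. The complementary pattern forces $\kappa\le0$. At least one of these inequalities is strict, so the two patterns cannot both occur.

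Choose a maximal subfamily whose patterns are at pairwise distance greater than $\sigma$. Its size is at most
$$e(f+1)\left(134e\,(m/\sigma)^{3/2}\right)^f\le(em/\sigma)^{8f}.$$
Assign each $w$ to a chosen vector $w^*$ whose pattern is within distance $\sigma$ of its own. Obtain $z$ from $w^*$ by zeroing the $\sigma$ exceptional coordinates of $w^*$, so that $\|z\|\le8$.

Discard those coordinates, the at most $\sigma$ coordinates with $|z(j)|>\lambda$, and the at most $\sigma$ coordinates where the two patterns differ. On each remaining coordinate, $w(j)$ and $z(j)$ lie between the same two consecutive thresholds. So $w-z$ has norm at most $\Delta\sqrt m=\frac14$ there. $\Box$
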